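# HOLD-MLMC: Monte-Carlo Planning in Stochastic Lipschitz Control Systems with Depth-Free Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Monte-Carlo tree search deteriorate quickly with the search depth. In control problems, however, the depth is often large only because the simulator takes small time steps. We ask how many full-length simulations are needed to plan to accuracy $\varepsilon$ over one unit of physical time, in the worst case over the number of steps and the state dimension. We assume that the drift, the rewards and (in mean square) the noise are bounded and Lipschitz. If $K$ is the packing number of the action space at a scale of order $\varepsilon$, we prove that the logarithm of the number of simulations lies between orders $K/\varepsilon^2$ and $K\log K/\varepsilon^2$. For actions in $[0,1]^m$, the optimal error after $n$ simulations is therefore $(\log n)^{-1/(m+2)}$, up to a power of $\log\log n$. The lower bound applies to every planner, even when the dynamics are known and Gaussian. The exponential dependence on $K$ comes from the action's influence on the noise. Without that influence, $K^{O(1/\varepsilon^2)}$ simulations suffice, and this is optimal among planners that do not inspect the coordinates of states.

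## 1 Introduction

Monte-Carlo planning is attractive in robotics and control because it needs only a simulator and no grid on the state space. Mao et al. (2020) gave it a non-asymptotic foundation for continuous actions. For deterministic transitions, their algorithm POLY-HOOT estimates the depth-$D$ look-ahead value at a polynomial rate in the number of simulations. The exponent of this rate tends to zero as $D$ grows. General guarantees for stochastic transitions likewise require budgets at least exponential in $D$.

The tasks that motivate this theory are discretized differential equations, and the experiments of Mao et al. use depths of 50 and 100. In such a task, halving the time step doubles the depth and hardly changes the problem. A bound exponential in $D$ therefore does not tell us what planning costs. We would like to know whether some number of simulations suffices for every time step and every state dimension, and how large it must be.

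The question is delicate when the action affects the noise, as it does with noisy actuators or portfolio weights. A policy can then switch rapidly among many actions in response to what it observes. These switches do not average out, because the noise accumulated over a time $h$ has size $\sqrt h$.

We answer the question for bounded Lipschitz systems, up to a logarithmic factor in the exponent. Finding an $\varepsilon$-optimal arm among $K$ takes order $K/\varepsilon^2$ samples (Mannor and Tsitsiklis, 2004). We show that the cost of planning is essentially *the exponential of this bandit cost*. For actions in $[0,1]^m$, the rate $n^{-1/(m+2)}$ of Lipschitz bandits (Bubeck et al., 2011) reappears with $\log n$ in place of $n$.

**Contributions.** All results concern a unit time horizon, under Assumptions 1 and 2. First, we prove that with $K$ actions, holding each action for a time $h$ loses $O(\sqrt{Kh})$ in value. The constant is universal, and the noise needs only two moments. Second, we deduce that a simple planner, HOLD-MLMC, needs $\exp(O(K\log K/\varepsilon^2))$ simulations at every depth and in every dimension. Third, we prove that every planner needs $\exp(\Omega(K/\varepsilon^2))$ simulations once the depth and dimension reach order $K/\varepsilon^2$. At a fixed small accuracy, this cost is doubly exponential in the action dimension. Finally, for action-independent noise, we show that the worst-case cost for tree planners is $K^{\Theta(1/\varepsilon^2)}$.

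**Related Work.** Sparse sampling (Kearns et al., 2002) has cost independent of the state space and exponential in the depth. Analyses of continuous-action tree search (Auger et al., 2013; Mao et al., 2020; Dam, 2026) treat the depth as fixed. Polynomial dependence on the depth is possible under conditions on transition densities (Belomestny et al., 2025; Lev-Yehudi and Indelman, 2026). Zhang and Jaillet (2025) obtain bounds linear in the horizon, at fixed per-stage accuracy, for convex multistage programs. We assume neither densities nor convexity. Chow and Tsitsiklis (1989) give lower bounds for dynamic programming in fixed dimension, and Saluzzi et al. (2018) analyze trees for deterministic differential equations.

For controlled diffusions in fixed dimension, Krylov (1999) bounded the loss from holding actions by $O(h^{1/6})$, and Jakobsen et al. (2019) improved this to $O(h^{1/4})$. Their bounds do not depend on the number of actions. Our lower bound shows that a dimension-free estimate must depend on it.

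Several tools are borrowed. Our estimator is multilevel Monte Carlo (Giles, 2008), applied recursively in the spirit of Beck et al. (2025). Giving each action its own noise sequence is the idea behind multiparameter time changes (Kurtz, 1980; Mandelbaum, 1986). The argument for action-independent noise is a randomized form of chattering; see Grammel (2003) for the deterministic rate. The lower bounds use the standard device of a hidden reward. The new ingredients are the analysis of a system that receives its noise early and out of order, and a Brownian clock that lets a Lipschitz system record order $K/\varepsilon^2$ decisions.

**Outline.** Section 2 defines the problem, Section 3 gives the algorithm and assumptions, and Section 4 states the results. Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The letters $c$ and $C$, with or without numerical subscripts, denote positive universal constants.

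### 2.1 Markov Decision Processes

The state space is $\mathbb R^N$ and the action space is a compact metric space $(A,\ell)$. One unit of time is divided into $D$ steps of length $\Delta=1/D$. The state evolves as

$$
s_{t+1}=s_t+\Delta f(s_t,a_t)+\sqrt\Delta\,\sigma(s_t,a_t,\xi_t), \tag{1}
$$

where the $\xi_t$ are i.i.d. with an arbitrary law and $\sigma$ is measurable. Each step also produces a random reward with mean $r(s_t,a_t)$. A leaf function $g$ scores the final state, in the role of the value oracle of POLY-HOOT. The target is the optimal look-ahead value at a given root $s_0$,

$$
V^*=\sup_\pi\ \mathbb E_\pi\Big[\Delta\sum_{t<D}r(s_t,a_t)+g(s_D)\Big].
$$

In the proofs, policies may use past noise variables and independent randomness. By backward induction this does not increase the optimal value. The same is true when actions are restricted to a subset or must be held for several steps.

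Let $K(\delta)$ be the largest size of a subset of $A$ with pairwise distances at least $\delta$, and let $A_\delta$ be such a subset. Every action is within $\delta$ of $A_\delta$. For $[0,1]^m$ with the maximum norm, $K(\delta)=(\lfloor1/\delta\rfloor+1)^m$.

### 2.2 Monte-Carlo Planning

A simulator call at $(s,a)$ returns a fresh sample of the reward and next state. A planner has **budget $n$**, where $n\ge1$, if it makes at most $nD$ simulator calls and $n$ evaluations of $g$. These are the resources consumed by $n$ rounds of depth-$D$ tree search.

We consider two tasks. An *estimator* outputs a number $\widehat V$, and its error is $\mathbb E|\widehat V-V^*|$. A *controller* acts for one episode, spending its budget along the way, and its error is $V^*$ minus its expected return.

A general planner may query arbitrary states. A **tree planner** starts with the root node and calls the simulator only at existing nodes of depth less than $D$. Each call creates a new node. It observes rewards and the values of $g$ at nodes it selects, but not the coordinates of states. Sparse sampling is an example.

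## 3 Algorithm: HOLD-MLMC

> **Algorithm 1: HOLD-MLMC**
>
> **Input:** root $s_0$, resolution $\delta$, holding length $L$, precision $\lambda$.
>
> 1. Restrict the actions to $A_\delta$, and set $K=K(\delta)$.
> 2. Divide the $D$ steps into $J=\lceil D/L\rceil$ blocks of $L$ steps. The last may be shorter.
> 3. Return $\mathrm{Estimate}(0,s_0,\lambda)$, defined in Appendix A.

The algorithm has three components.

**1. A Fixed Action Net.** Rounding actions to $A_\delta$ loses $O(\delta)$. Our lower bound shows that adaptive partitions cannot substantially improve the worst case.

**2. Held Actions.** One action is used throughout each block. We take $L\Delta$ of order $\delta^2/K$, so the tree has $O(K/\delta^2)$ levels whatever the value of $D$. In particular, a finer action net calls for a shorter holding time.

**3. Multilevel Backups.** Action values are estimated from many crude evaluations of successor states and few accurate ones. Each level of the tree then multiplies the cost by a polynomial in $K$ that does not depend on the accuracy.

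### 3.1 Analysis Setup

**Assumption 1 (Dynamics).** For all $s,a$, we have $\mathbb E\sigma(s,a,\xi)=0$, $|f(s,a)|\le1$ and $\|\sigma(s,a,\xi)\|_2\le1$. For all $s,s',a,a'$,

$$
\max\big\{|f(s,a)-f(s',a')|,\ \|\sigma(s,a,\xi)-\sigma(s',a',\xi)\|_2\big\}\le|s-s'|+\ell(a,a').
$$

*Remark 1.* This covers Euler–Maruyama schemes whose diffusion matrix is bounded and Lipschitz in the Frobenius norm. It also allows degenerate noise and square-integrable jumps. The algorithm never observes or reuses $\xi$.

**Assumption 2 (Rewards).** The reward samples and $g$ take values in $[-1,1]$. The function $g$ is $1$-Lipschitz, and $|r(s,a)-r(s',a')|\le|s-s'|+\ell(a,a')$.

## 4 Main Results

Theorem 1 bounds the cost of planning from both sides. Theorem 2 is the approximation result behind its upper bound. Theorem 3 treats action-independent noise. They are proved in Appendices C, B and D, respectively.

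### 4.1 The Cost of Planning

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for every compact metric action space and every $0<\varepsilon\le c$ with $K(C\varepsilon)\ge2$.*

*A. Upper bound: For all $D$ and $N$, HOLD-MLMC with the parameters in Appendix A has error at most $\varepsilon$ on every model satisfying Assumptions 1 and 2, with budget*

$$
n\le\exp\Big(C\,\frac{K(c\varepsilon)\log K(c\varepsilon)}{\varepsilon^2}\Big).
$$

*B. Lower bound: Fix any $D,N\ge K(C\varepsilon)/\varepsilon^2$. Every planner with error at most $\varepsilon$ on all such models has budget*

$$
n\ge c\exp\Big(c\,\frac{K(C\varepsilon)}{\varepsilon^2}\Big).
$$

*Both parts hold for estimators and for controllers. Part B holds even if $f=r=0$ and the dynamics are a known Euler–Maruyama scheme driven by four Brownian motions.*

*Proof sketch.* There are three steps.

**1. Reducing the depth.** By Theorem 2, order $K/\varepsilon^2$ decisions suffice to come within $\varepsilon/2$ of $V^*$.

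**2. Solving the reduced problem.** Multilevel backups solve a problem with $J$ decisions at cost $K^{O(J)}\varepsilon^{-3}$.

**3. Hiding a reward.** In unit time, a three-dimensional Brownian motion visits order $\varepsilon^{-2}$ cubes of side $\varepsilon$. We use it as a clock. Each pair of a cube and an action sends noise of amplitude $\varepsilon$ into a designated coordinate. The leaf function rewards states whose noise is spread over a secret half of these coordinates. A policy that knows the secret earns order $\varepsilon$, but any fixed query finds a positive reward with probability $\exp(-\Omega(K/\varepsilon^2))$. ∎

Let $e(n)$ be the minimax error at budget $n$ under Assumptions 1 and 2, maximized over $D$ and $N$. Inverting the two bounds gives the following rates.

**Corollary 1.** *For $A=[0,1]^m$ and all sufficiently large $n$, with constants depending only on $m$,*

$$
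c_m\Big(\frac1{\log n}\Big)^{1/(m+2)}\le e(n)\le C_m\Big(\frac{\log\log n}{\log n}\Big)^{1/(m+2)}.
$$

*For any fixed finite action space with at least two actions, $e(n)=\Theta((\log n)^{-1/2})$.*

*Remark 2.* In the hard instances, all optimal values at all depths lie in $[0,C\varepsilon]$. The zero function is thus already a value oracle with uniform error $C\varepsilon$. In the worst case, improving such an oracle by a constant factor costs essentially as much as planning without it.

### 4.2 The Loss from Holding Actions

Let $V^{\delta,L}$ be the optimal value among policies that use actions in $A_\delta$ and change them only at multiples of $L$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $D$, $N$, $\delta>0$ and $1\le L\le D$,*

$$
0\le V^*-V^{\delta,1}\le C\delta,\qquad 0\le V^{\delta,1}-V^{\delta,L}\le C\sqrt{K(\delta)L/D}.
$$

*If $\sigma$ does not depend on the action, the last bound improves to $C\sqrt{L/D}$.*

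The holding policy in the proof runs an internal copy of an optimal policy and keeps a buffer of noise variables for each action. When the copy needs an action whose buffer is empty, the holding policy plays that action for $L$ steps and stores the noise it receives. The two trajectories use almost the same noise variables, in different orders.

The difficulty is that their noise terms are martingales in different filtrations, so the usual stability estimate does not apply to their difference. We project one martingale onto the filtration of the other and bound the total influence of the buffered variables.

### 4.3 Action-Independent Noise

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$ and $K(C\varepsilon)\ge2$, and consider the models satisfying Assumptions 1 and 2 in which $\sigma$ does not depend on the action.*

*A. Upper bound: For all $D$ and $N$, the tree planner HOLD-MLMC estimates $V^*$ with error at most $\varepsilon$ and budget at most $K(c\varepsilon)^{C/\varepsilon^2}$.*

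*B. Lower bound: For some $D$ and $N$, every tree planner that estimates $V^*$ with error at most $\varepsilon$ on all these models has budget at least $c\,K(C\varepsilon)^{c/\varepsilon^2}$.*

For $A=[0,1]^m$ and small $\varepsilon$, the logarithm of this cost is $\Theta(m\varepsilon^{-2}\log(1/\varepsilon))$. Letting the action affect the noise therefore changes the dependence on $m$ from singly to doubly exponential.

## 5 Conclusions

For bounded Lipschitz systems over a unit horizon, the number of simulations needed for planning is bounded independently of the time step and state dimension. With actions in $[0,1]^m$, its logarithm has order $\varepsilon^{-(m+2)}$, up to a factor $\log(1/\varepsilon)$. Two questions remain open here. One is whether the factor $\log K$ in Theorem 1 is necessary. The other is the optimal cost under action-independent noise for planners that use state coordinates, which Theorem 3B does not cover.

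## Broader Impact

This work is theoretical and reports no experiments. Its constants are not optimized, and its lower bounds concern worst cases. They show that Lipschitz continuity alone cannot support efficient planning guarantees for finely discretized, high-dimensional systems.

## References

- D. Auger, A. Couëtoux and O. Teytaud. Continuous upper confidence trees with polynomial exploration – consistency. *ECML PKDD*, 2013.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Appl. Math. Optim.* 91, 2025.
- D. Belomestny, J. Schoenmakers and V. Zorina. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *J. Complexity* 88, 2025.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
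- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *JMLR* 12, 2011.
- C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5, 1989.
- T. Dam. Power mean estimation in stochastic continuous Monte Carlo tree search. arXiv:2609.06489, 2026.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
- G. Grammel. Towards fully discretized differential inclusions. *Set-Valued Anal.* 11, 2003.
- E. R. Jakobsen, A. Picarelli and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.* 24, 2019.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
- N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.* 4, 1999.
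- T. G. Kurtz. Representations of Markov processes as multiparameter time changes. *Ann. Probab.* 8, 1980.
- I. Lev-Yehudi and V. Indelman. Graph sparse sampling: Breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.
- A. Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. *Probab. Theory Related Fields* 71, 1986.
- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.
- W. Mao, K. Zhang, Q. Xie and T. Başar. POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. *NeurIPS*, 2020.
- L. Saluzzi, A. Alla and M. Falcone. Error estimates for a tree structure algorithm solving finite horizon control problems. arXiv:1812.11194, 2018.
- J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

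---

# Supplementary Materials

## A Algorithm Details

A *block sample* at $(j,s,a)$ starts from $s$ and plays $a$ throughout block $j$. It returns the final state and the block reward, which is $\Delta$ times the sum of the observed rewards. All samples and recursive calls use fresh randomness. Put $\kappa=\lceil\log_4(46K)\rceil$.

> **Algorithm 2: $\mathrm{Estimate}(j,s,\lambda)$**
>
> 1. If $\lambda=0$, return $0$. Otherwise, if $j=J$, return $g(s)$.
> 2. Set $\lambda'=\lambda+\kappa$. For each $a\in A_\delta$:
>    - Let $\widehat Q_0(a)$ be the average block reward of $5^{\lambda'}$ block samples at $(j,s,a)$.
>    - For $i=1,\dots,\lambda'$, draw $5^{\lambda'-i}$ further block samples. Let $\widehat Q_i(a)$ be the average, over their final states $s'$, of $\mathrm{Estimate}(j+1,s',i)-\mathrm{Estimate}(j+1,s',i-1)$.
>    - Set $\widehat Q(a)=\sum_{i=0}^{\lambda'}\widehat Q_i(a)$.
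> 3. Return $\max_a\widehat Q(a)$.

The controller calls $\mathrm{Estimate}(j,s,\lambda)$ from its current state at the start of block $j$, and holds a maximizing action.

For accuracy $\varepsilon$, take $\delta=c\varepsilon$ with $c$ sufficiently small, and set

$$
L=\max\{1,\lfloor\delta^2D/K\rfloor\},\qquad \lambda=\lceil\log_2(8J/\varepsilon)\rceil.
$$

For action-independent noise, use $L=\max\{1,\lfloor\delta^2D\rfloor\}$ instead.

## B Proof of Theorem 2

Both differences are nonnegative because the policy classes are nested. For the upper bounds we use three standard facts.

**Second moments.** Let $\tau\le2D$ be a stopping time for a filtration $(\mathcal G_w)$. Let $y_w$ be $\mathcal G_{w+1}$-measurable with $\mathbb E[y_w\mid\mathcal G_w]=0$. For square-integrable $x_w,y_w$ and fixed $v\ge 0$, Cauchy–Schwarz and orthogonality give

$$
\mathbb E\Big|\sum_{v\le w<\tau}(\Delta x_w+\sqrt\Delta\,y_w)\Big|^2\le\Delta\,\mathbb E\sum_{v\le w<\tau}(4|x_w|^2+2|y_w|^2). \tag{2}
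$$

**Gronwall's inequality.** If $0\le e_t\le a+C\Delta\sum_{j<t}e_j$ for all $t\le2D$, then $e_t\le ae^{2C}$.

**The Efron–Stein inequality.** Let $Z$ be a square-integrable function of finitely many independent variables, and let $Z_u$ be any square-integrable function of all but the $u$-th. Then $\mathbb E|Z-\mathbb EZ|^2\le\sum_u\mathbb E|Z-Z_u|^2$ (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate).

### B.1 Rounding the actions

Let $X$ be the trajectory of any policy. Let $Y$ use the same noise, with each action of $X$ rounded to $A_\delta$. By (2),

$$
\mathbb E|Y_t-X_t|^2\le12\Delta\sum_{j<t}\big(\mathbb E|Y_j-X_j|^2+\delta^2\big).
$$

Hence $\|Y_t-X_t\|_2\le C\delta$, and Assumption 2 gives $V^*-V^{\delta,1}\le C\delta$.

### B.2 The coupling

Put $K=K(\delta)$ and $b=KL\Delta$. We may assume $b\le1$, since values lie in $[-2,2]$. Let $\pi$ be an optimal deterministic Markov policy with actions in $A_\delta$.

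Take i.i.d. noise variables $\zeta_0,\zeta_1,\dots$, and divide their indices into consecutive blocks of length $L$. We construct a trajectory $X$ from $X_0=s_0$, assigning blocks to actions as we go. At step $t<D$:

1. Set $A_t=\pi_t(X_t)$.
2. If no block assigned to $A_t$ has an unread index, assign the first unassigned block to $A_t$.
3. Let $\rho_t$ be the first unread index assigned to $A_t$. Read $\zeta_{\rho_t}$ and use it in (1) to obtain $X_{t+1}$.

At any moment, each action has at most $L$ assigned but unread indices. Let $U_t$ be the number of indices assigned before step $t$, and put $R=U_D$. Then

$$
t\le U_t\le t+KL,\qquad D\le R\le2D.
$$

For $u<R$, let $B_u$ be the action to which index $u$ is assigned. For $u\ge R$, let $B_u$ be a fixed action in $A_\delta$. Define a second trajectory by $Y_0=s_0$ and

$$
Y_{u+1}=Y_u+\Delta f(Y_u,B_u)+\sqrt\Delta\,\alpha_u,\qquad\alpha_u=\sigma(Y_u,B_u,\zeta_u).
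$$

Let $\mathcal F_t$ be generated by $\zeta_{\rho_0},\dots,\zeta_{\rho_{t-1}}$, and let $\mathcal G_w$ be generated by $\zeta_0,\dots,\zeta_{w-1}$.

**The filtration $\mathcal F$.** For $t<D$, the variables $A_t$, $\rho_t$, $U_{t+1}$ and the actions $B_u$ with $u<U_{t+1}$ are $\mathcal F_t$-measurable. Moreover:

> (F) Given $\mathcal F_t$, the variables not read before step $t$ are i.i.d. with their original law.

This follows by induction, since each step reads one variable at an index that is already known. It extends to $\mathcal F$-stopping times by conditioning on their values. In particular, $X$ has the law of a trajectory of $\pi$.

The state $Y_u$ is a function of the actions and noises with indices below $u$. So if $u<U_{t+1}$ is unread before step $t$, then $Y_u$ and $\zeta_u$ are independent given $\mathcal F_t$, and

$$
\mathbb E[\alpha_u\mid\mathcal F_t]=0,\qquad\mathbb E[|\alpha_u|^2\mid\mathcal F_t]\le1. \tag{3}
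$$

The same holds at $t=D$ for unread $u<R$.

**The filtration $\mathcal G$.** Let $T_w=\max\{t\le D:U_t\le w\}$. This is an $\mathcal F$-stopping time, because $U_{t+1}$ is $\mathcal F_t$-measurable. The first $T_w$ steps of $X$ read only indices below $w$. Hence $T_w$ and those steps are determined by $\zeta_0,\dots,\zeta_{w-1}$.

It follows that every $U_t$ is a $\mathcal G$-stopping time. Also, $w<R$ exactly when $T_w<D$, and in that case $B_w=A_{T_w}$. Thus $B_w$ is $\mathcal G_w$-measurable, and $(B_w)_{w<D}$ is an admissible policy that holds its action on each block.

Define $\tau_u=U_{t+1}$ if $u=\rho_t$, and $\tau_u=R$ if $u$ is never read. This is a $\mathcal G$-stopping time, since

$$
\{\tau_u>w\}=\big\{T_w<D,\ u\notin\{\rho_t:t<T_w\}\big\}.
$$

The set $\mathcal Q_w=\{u\le w:\tau_u>w\}$ is empty for $w\ge R$. Otherwise it is $\mathcal F_{T_w}$-measurable and consists of indices that are assigned but unread just before the reading at step $T_w$. By (3),

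$$
|\mathcal Q_w|\le KL,\qquad\Delta\,\mathbb E\sum_{u\in\mathcal Q_w}|\alpha_u|^2\le b. \tag{4}
$$

### B.3 The influence of unread noise

The first lemma says that the state moves little, on average, while a variable waits to be read.

**Lemma 1.** $\Delta\sum_{t<D}\mathbb E|Y_{\rho_t}-Y_{U_t}|^2\le12b$.

*Proof.* If step $t$ assigns a new block, then $\rho_t=U_t$ and its term vanishes. Otherwise $U_t=U_{t+1}=\tau_{\rho_t}$. The indices $\rho_t$ are distinct, so (2) and (4) give

$$
\sum_{t<D}\mathbb E|Y_{\rho_t}-Y_{U_t}|^2\le\sum_u\mathbb E|Y_{\tau_u\vee u}-Y_u|^2\le6\Delta\sum_u\mathbb E(\tau_u-u)_+=6\Delta\sum_{w<2D}\mathbb E|\mathcal Q_w|\le12KL.\qquad∎
$$

Let $Y^{[u]}$ follow the recursion for $Y$, with the same realized actions and noises, but with the noise term of step $u$ omitted. The accumulated noise terms of the two processes are

$$
M(v)=\sqrt\Delta\sum_{w<v}\alpha_w,\qquad M^{[u]}(v)=\sqrt\Delta\sum_{w<v,\ w\ne u}\sigma(Y^{[u]}_w,B_w,\zeta_w).
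$$

For $v>u$ we have

$$
M(v)-M^{[u]}(v)=\sqrt\Delta\,\alpha_u+H_u(v), \tag{5}
$$

where

$$
H_u(v)=\sqrt\Delta\sum_{u<w<v}\big[\sigma(Y_w,B_w,\zeta_w)-\sigma(Y_w^{[u]},B_w,\zeta_w)\big].
$$

Each $H_u$ is a $\mathcal G$-martingale, with empty sums equal to zero.

**Lemma 2.** *For any $\mathcal G$-stopping times $\theta_u\le\tau_u$, we have $\sum_u\mathbb E|H_u(\theta_u)|^2\le Cb$.*

*Proof.* Put $q_w=\mathbb E\sum_{u\in\mathcal Q_w}|Y_w-Y_w^{[u]}|^2$. Orthogonality and Assumption 1 give

$$
\sum_u\mathbb E|H_u(\theta_u)|^2\le\Delta\sum_{w<2D}q_w.
$$

It remains to show that $q_w\le Cb$. For $v>u$, write $Y_v-Y_v^{[u]}=\sqrt\Delta\,\alpha_u+\Gamma_u(v)$, where

$$
\Gamma_u(v)=H_u(v)+\Delta\sum_{u<w<v}\big[f(Y_w,B_w)-f(Y_w^{[u]},B_w)\big].
$$

By (2), $\sum_u\mathbb E|\Gamma_u(v\wedge\tau_u)|^2\le6\Delta\sum_{w<v}q_w$. If $u\in\mathcal Q_v$, then $v\wedge\tau_u=v$, and the index $u=v$ contributes nothing to $q_v$. Using (4), we obtain

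$$
q_v\le2b+12\Delta\sum_{w<v}q_w.
$$

Gronwall's inequality finishes the proof. ∎

### B.4 Comparing the two martingales

Put $\beta_t=\sigma(X_t,A_t,\zeta_{\rho_t})$, and define

$$
M'_t=\sqrt\Delta\sum_{j<t}\beta_j,\qquad S_t=\Delta\sum_{j<t}\mathbb E|Y_{\rho_j}-X_j|^2.
$$

Let $\mathcal P_t$ be the set of indices below $U_t$ that are not read before step $t$. It has at most $KL$ elements.

**Lemma 3.** *For $t\le D$, we have $\mathbb E|M(U_t)-M'_t|^2\le C(b+S_t)$.*

*Proof.* Let $Z_t=\mathbb E[M(U_t)\mid\mathcal F_t]$. We compare both terms with $Z_t$.

Given $\mathcal F_t$, the actions with indices below $U_t$ are fixed, and $M(U_t)$ is a function of the independent variables $(\zeta_u)_{u\in\mathcal P_t}$. The vector $M^{[u]}(U_t)$ does not involve $\zeta_u$. Also $U_t\le\tau_u$ for $u\in\mathcal P_t$. Applying Efron–Stein conditionally, and then (5), (3) and Lemma 2, gives

$$
\mathbb E|M(U_t)-Z_t|^2\le2\Delta\,\mathbb E\sum_{u\in\mathcal P_t}|\alpha_u|^2+2\sum_u\mathbb E|H_u(U_t\wedge\tau_u)|^2\le Cb. \tag{6}
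$$

Next let $\Pi_j=\mathbb E[\,\cdot\mid\mathcal F_{j+1}]-\mathbb E[\,\cdot\mid\mathcal F_j]$. These are orthogonal projections in $L^2$ with mutually orthogonal ranges. We need three identities.

- By (3), $\mathbb E[M(U_{j+1})-M(U_j)\mid\mathcal F_j]=0$. Hence $Z_{j+1}-Z_j=\Pi_jM(U_{j+1})$.
- Given $\mathcal F_j$, the vector $M^{[\rho_j]}(U_{j+1})$ is a function of unread variables other than $\zeta_{\rho_j}$. By (F), $\Pi_jM^{[\rho_j]}(U_{j+1})=0$.
- The vector $\beta_j$ is $\mathcal F_{j+1}$-measurable and has mean zero given $\mathcal F_j$. Hence $\Pi_j\beta_j=\beta_j$.

Combine these with (5) at $u=\rho_j$ and $v=U_{j+1}=\tau_{\rho_j}$:

$$
Z_{j+1}-Z_j-\sqrt\Delta\,\beta_j=\Pi_j\big[\sqrt\Delta(\alpha_{\rho_j}-\beta_j)+H_{\rho_j}(\tau_{\rho_j})\big].
$$

We have $B_{\rho_j}=A_j$, and $\zeta_{\rho_j}$ is independent of $(Y_{\rho_j},X_j,A_j)$. Therefore $\mathbb E|\alpha_{\rho_j}-\beta_j|^2\le\mathbb E|Y_{\rho_j}-X_j|^2$. Since $Z_0=0$ and the $\rho_j$ are distinct, orthogonality and Lemma 2 give

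$$
\mathbb E|Z_t-M'_t|^2\le2S_t+2\sum_u\mathbb E|H_u(\tau_u)|^2\le2S_t+Cb.
$$

Together with (6), this proves the lemma. ∎

### B.5 Completing the proof for general noise

Splitting the indices below $U_t$ into read and unread ones gives

$$
Y_{U_t}-X_t=M(U_t)-M'_t+\Delta\sum_{j<t}\big[f(Y_{\rho_j},A_j)-f(X_j,A_j)\big]+\Delta\sum_{u\in\mathcal P_t}f(Y_u,B_u).
$$

The last term has norm at most $b$. Let $e_t=\mathbb E|Y_{U_t}-X_t|^2$. Lemmas 3 and 1 yield

$$
e_t\le C(b+S_t),\qquad S_t\le24b+2\Delta\sum_{j<t}e_j.
$$

By Gronwall's inequality, $e_D+S_D\le Cb$. By (2), $\mathbb E|Y_R-Y_D|^2\le6b$. Hence $\mathbb E|g(Y_D)-g(X_D)|\le C\sqrt b$.

The same splitting, with $R-D\le KL$, bounds the difference between the running rewards:

$$
\mathbb E\Big|\Delta\sum_{u<D}r(Y_u,B_u)-\Delta\sum_{t<D}r(X_t,A_t)\Big|\le\sqrt{S_D}+2b.
$$

The holding policy therefore has value at least $V^{\delta,1}-C\sqrt b$.

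### B.6 Action-independent noise

Put $h=L\Delta\le1$. Now let $X$ and $Y$ use the same noise in the same order, with $X$ following $\pi$. In block $0$, let $Y$ use any action in $A_\delta$. In block $j\ge1$, let it hold the action that $X$ took at an independent, uniformly chosen step of block $j-1$. Call these actions $B_u$, and define

$$
\Theta_t=\Delta\sum_{u<t}\big[f(X_u,B_u)-f(X_u,A_u)\big].
$$

By (2), $\|X_u-X_v\|_2\le C\sqrt h$ whenever $|u-v|\le2L$. Discard boundary terms of total norm at most $4h$ and freeze the states. This shows that $\Theta_t$ is within $C\sqrt h$ in $L^2$ of

$$
\sum_{1\le j<\lfloor t/L\rfloor}\Big[h\,f(X_{(j-1)L},B_{jL})-\Delta\sum_{(j-1)L\le u<jL}f(X_{(j-1)L},A_u)\Big].
$$

Given $X$, the summands are independent, centered and bounded by $2h$. There are at most $1/h$ of them, so $\|\Theta_t\|_2\le C\sqrt h$. The same bound holds with $r$ in place of $f$.

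Since $\sigma$ does not depend on the action, (2) gives

$$
\mathbb E|Y_t-X_t|^2\le Ch+C\Delta\sum_{u<t}\mathbb E|Y_u-X_u|^2.
$$

Thus $\|Y_t-X_t\|_2\le C\sqrt h$, and the expected returns differ by at most $C\sqrt h$. This completes the proof of Theorem 2. ∎

## C Proof of Theorem 1

### C.1 The upper bound

Let $V_j(s)$ and $Q_j(s,a)$ be the optimal values of the problem with held actions, from the start of block $j$. Thus $V_0(s_0)=V^{\delta,L}$, $V_J=g$ and $|V_j|\le2$.

**Lemma 4.** *For all $j,s,\lambda$, we have $\|\mathrm{Estimate}(j,s,\lambda)-V_j(s)\|_2\le2^{1-\lambda}$. If $j<J$ and $\lambda\ge1$, the same bound holds for $\|\max_a|\widehat Q(a)-Q_j(s,a)|\|_2$. The total number of calls and block samples is at most $(9K8^\kappa)^{J-j}8^\lambda$.*

*Proof.* The claims are immediate for $\lambda=0$ or $j=J$. We argue by backward induction on $j$.

The expectations of the differences in Algorithm 2 telescope, so $\widehat Q(a)$ has bias at most $2^{1-\lambda'}$. A difference at level $i\ge1$ has $L^2$ norm at most $2^{1-i}+2^{2-i}=6\cdot2^{-i}$. The block reward obeys this bound with $i=0$. By independence,

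$$
\mathbb E|\widehat Q(a)-Q_j(s,a)|^2\le4\cdot4^{-\lambda'}+\sum_{i=0}^{\lambda'}\frac{36\cdot4^{-i}}{5^{\lambda'-i}}\le184\cdot4^{-\lambda'}.
$$

Summing over the $K$ actions and using $4^\kappa\ge46K$ proves both error bounds.

Put $W=(9K8^\kappa)^{J-j-1}$. The cost is at most

$$
1+K\sum_{i=0}^{\lambda'}5^{\lambda'-i}(1+2W8^i)\le1+8KW8^{\lambda'}\le9K8^\kappa W8^\lambda.\qquad∎
$$

With the parameters of Appendix A, either $L=1$ or $KL/D\le\delta^2$. Theorem 2 then gives $V^*-V^{\delta,L}\le C\delta\le\varepsilon/2$. By Lemma 4, the estimator adds an error of at most $\varepsilon/2$.

In each block, the controller's action $\hat a$ satisfies $\mathbb E[V_j(s)-Q_j(s,\hat a)]\le2^{2-\lambda}$. Summing over blocks, it loses at most $J2^{2-\lambda}\le\varepsilon/2$ relative to $V^{\delta,L}$.

A block sample uses at most $D$ simulator calls. So a budget of $J(9K8^\kappa)^J8^\lambda$ suffices for either task. Since $J\le3K/\delta^2$, $8^\kappa\le CK^{3/2}$ and $K\ge2$, its logarithm is at most $CK\log K/\delta^2$. This proves Part A.

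### C.2 Hidden rewards

**Lemma 5.** *Consider a random model with zero running rewards, $0\le g\le\delta$ and $\mathbb EV^*\ge\eta\delta$. Run a planner of budget $n$ on the same model with $g$ replaced by zero. Suppose that each state at which it evaluates the leaf function, and the final state if it is a controller, lies in $\{g>0\}$ with probability at most $p$. Then its error is at least $(\eta-2np)\delta/2$ on one of the original or modified models.*

*Proof.* Couple the runs with $g$ and with zero, using the same randomness. They agree unless an evaluation in the zero run falls in $\{g>0\}$. This event $E$ has probability at most $np$.

Outside $E$, an estimator gives the same output in both runs, while the true values are $V^*$ and $0$. Its two average errors therefore sum to at least $\mathbb E[V^*\mathbf 1_{E^c}]\ge(\eta-np)\delta$.

A controller earns a positive return with probability at most $(n+1)p\le2np$. Its average error is therefore at least $(\eta-2np)\delta$. ∎

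### C.3 The hard dynamics

Fix $\delta\le1$ with $K=K(\delta)\ge2$, and suppose $D\ge K/\delta^2$. Write $A_\delta=\{a^0,\dots,a^{K-1}\}$. Put $P=\lceil\delta^{-2/3}\rceil$, and let

$$
\mathcal I=(\mathbb Z/P\mathbb Z)^3\times\{1,\dots,K-1\},\qquad k=|\mathcal I|.
$$

Then $K/(2\delta^2)\le k\le8K/\delta^2$. The state is $(w,z)\in\mathbb R^3\times\mathbb R^{\mathcal I}$, and the root is zero. We call $w$ the clock.

Let $\delta q$ be a point of $\delta\mathbb Z^3$ nearest to $w$, with ties broken coordinatewise by a fixed rule. Define

$$
\operatorname{lab}(w)=q\bmod P,\qquad\phi(w)=\frac\delta2-|w-\delta q|_\infty,\qquad\chi_i(a)=\Big(\frac\delta2-\ell(a,a^i)\Big)_+.
$$

With $e_x$ denoting the coordinate vectors of $\mathbb R^{\mathcal I}$, set

$$
\psi(w,a)=\sum_{i=1}^{K-1}\min\{\phi(w),\chi_i(a)\}\,e_{(\operatorname{lab}(w),i)}.
$$

At most one term is nonzero, $|\psi|\le\delta/2$, and $\psi(w,a^0)=0$.

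We claim that $|\psi(w,a)-\psi(w',a')|\le|w-w'|+\ell(a,a')$. If one vector is zero, or both use the same coordinate, this holds because $\phi$ and $\chi_i$ are $1$-Lipschitz. Otherwise the labels or the action indices differ. In the first case, the triangle inequality gives $\phi(w)+\phi(w')\le|w-w'|$. In the second, it gives $\chi_i(a)+\chi_{i'}(a')\le\ell(a,a')$. This proves the claim.

Take $f=0$, zero running rewards, a standard Gaussian $\xi=(\xi',\xi'')\in\mathbb R^3\times\mathbb R$, and

$$
\sigma\big((w,z),a,\xi\big)=\big(\xi'/2,\ \psi(w,a)\,\xi''\big).
$$

Then $\|\sigma\|_2^2\le3/4+\delta^2/4\le1$, so Assumption 1 holds.

Let $I_0,\dots,I_{D-1}$ be uniform on $\{1,\dots,K-1\}$, independent of each other and of the noise. Let $z^\circ$ be the final value of $z$ under the actions $a^{I_t}$. The next lemma shows that $z^\circ$ is spread over a constant fraction of the coordinates.

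**Lemma 6.** $\mathbb E|z^\circ|^2\ge c_1\delta^2$ *and* $\sum_{x\in\mathcal I}\mathbb E(z_x^\circ)^4\le C_1\delta^4/k$.

*Proof.* Put $x_t=(\operatorname{lab}(w_t),I_t)$. Given the clock and the $I_t$, the coordinate $z_x^\circ$ is a centered Gaussian with variance

$$
v_x=\Delta\sum_{t<D}\phi(w_t)^2\,\mathbf 1\{x_t=x\}.
$$

Every centered Gaussian $G$ satisfies $\mathbb E\cos(2\pi G/\delta)\ge0$. The cosine is at most $-1/2$ when $\operatorname{dist}(G,\delta\mathbb Z)>\delta/3$, so this event has probability at most $2/3$. The three clock coordinates are independent. Hence $\phi(w_t)\ge\delta/6$ with probability at least $1/27$, which proves the first bound.

For the second bound,

$$
\sum_x\mathbb E(z_x^\circ)^4=3\sum_x\mathbb Ev_x^2\le\delta^4\Delta^2\sum_{t,t'<D}\mathbb P(x_t=x_{t'}).
$$

Let $t<t'$ and $\theta=(t'-t)\Delta$. Given $w_t$, equal labels require each coordinate of $w_{t'}-w_t$ to fall in a $P\delta$-periodic union of intervals of length $\delta$. A unimodal density $\varphi$ satisfies $\sum_{j\in\mathbb Z}\varphi(y+jP\delta)\le1/(P\delta)+2\max\varphi$. Each increment is Gaussian with variance $\theta/4$, so each of these three events has probability at most $1/P+2\delta/\sqrt\theta$. Consequently,

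$$
\mathbb P(x_t=x_{t'})\le\frac C{K-1}\Big(\delta^2+\min\{1,\delta^3\theta^{-3/2}\}\Big).
$$

The minimum is nonincreasing in $\theta$, and its integral over $(0,\infty)$ is $3\delta^2$. Including the terms with $t=t'$, we get

$$
\Delta^2\sum_{t,t'<D}\mathbb P(x_t=x_{t'})\le\Delta+\frac{C\delta^2}{K-1}\le\frac{C_1}k.\qquad∎
$$

### C.4 The hard leaf functions

Fix a constant $C_2\ge3$ with $C_2^2\ge2C_1/c_1$, and put $\mu=C_2\delta/\sqrt k$. For $z\in\mathbb R^{\mathcal I}$, let $\bar z$ have coordinates $\bar z_x=\min\{|z_x|,\mu\}$. The map $z\mapsto\bar z$ is $1$-Lipschitz, and $|\bar z|\le C_2\delta$.

Let $S$ be a uniformly random subset of $\mathcal I$, independent of everything else. With $c_2=c_1/(8C_2)$, define

$$
g_S(w,z)=\frac1{C_2}\Big(|\bar z|-2|\bar z_{S^c}|-c_2\delta\Big)_+,
$$

where $\bar z_{S^c}$ is the restriction of $\bar z$ to the complement of $S$. This function is $1$-Lipschitz and takes values in $[0,\delta]$.

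**A policy that knows $S$ earns order $\delta$.** Play $a^{I_t}$ if $(\operatorname{lab}(w_t),I_t)\in S$, and play $a^0$ otherwise. Actions do not affect the clock, so the final $z$ equals $z^\circ$ on $S$ and zero elsewhere. Since $\min\{y^2,\mu^2\}\ge y^2-y^4/\mu^2$, Lemma 6 gives

$$
\mathbb E|\bar z|^2\ge\frac12\Big(c_1\delta^2-\frac{C_1\delta^4}{k\mu^2}\Big)\ge\frac{c_1\delta^2}4.
$$

As $|\bar z|\le C_2\delta$, it follows that $\mathbb E|\bar z|\ge2c_2\delta$. Averaged over $S$, the optimal value is therefore at least $\eta\delta$, where $\eta=c_2/C_2$.

**A fixed query rarely finds the reward.** Fix $(w,z)$. If $g_S(w,z)>0$, then $|\bar z|>c_2\delta$ and $\sum_{x\notin S}\bar z_x^2<|\bar z|^2/4$. This sum has mean $|\bar z|^2/2$. For $|\bar z|>c_2\delta$, Hoeffding's inequality gives

$$
\mathbb P\big(g_S(w,z)>0\big)\le\exp\Big(-\frac{|\bar z|^4}{8\sum_x\bar z_x^4}\Big)\le\exp\Big(-\frac{|\bar z|^2}{8\mu^2}\Big)\le e^{-\eta^2k/8}.
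$$

For all other $z$, the probability is zero.

### C.5 Completing the proof of Theorem 1

The run with zero leaf function is independent of $S$, even if the planner knows the dynamics. Lemma 5 therefore applies with $p=e^{-\eta^2k/8}$. If $n\le\eta/(4p)$, the worst-case error is at least $\eta\delta/4$.

Take $\delta=C\varepsilon$ with $C\ge\max\{4,8/\eta\}$, and let $\varepsilon\le1/C$. An error of at most $\varepsilon$ then forces

$$
n>\frac\eta4\exp\Big(\frac{\eta^2K(\delta)}{16\,\delta^2}\Big).
$$

The construction needs $D\ge K(\delta)/\delta^2$ and $N\ge k+3$, with any extra coordinates left constant. Both conditions follow from $D,N\ge K(C\varepsilon)/\varepsilon^2$. This proves Part B. ∎

## D Proof of Theorem 3

**Upper bound.** Use the last statement of Theorem 2 in the argument of Appendix C.1. Now $J\le3/\delta^2$, so the logarithm of the budget is at most $C\log K(\delta)/\delta^2$. Algorithm 2 only extends existing nodes and never inspects their coordinates, so it is a tree planner.

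**Lower bound.** Take $D=\lfloor(64\varepsilon)^{-2}\rfloor$ and $\delta=D^{-1/2}$, so that $64\varepsilon\le\delta\le128\varepsilon$. Put $K=K(2\delta)$. For $C\ge256$ we have $K\ge K(C\varepsilon)\ge2$. Draw a secret sequence $a_0^*,\dots,a_{D-1}^*$ independently and uniformly from $A_{2\delta}$.

The state is $(w,y)\in\mathbb R^{N-1}\times\mathbb R$, and the root is zero. The noise $\sigma$ is a uniformly random signed coordinate vector in the $w$ component. Hence $w$ stays in $\delta\mathbb Z^{N-1}$. The sets

$$
\Lambda_t=\{w\in\delta\mathbb Z^{N-1}:|w|_1=t\delta\}
$$

are at mutual Euclidean distance at least $\delta$. Let the drift vanish in the $w$ component, let its $y$ component be

$$
\max_{t<D}\big(\delta-\operatorname{dist}(w,\Lambda_t)-\ell(a,a_t^*)\big)_+,
$$

and take zero running rewards and $g(w,y)=\min\{\delta,(y-3\delta/4)_+\}$. Assumptions 1 and 2 hold.

Call a path of at most $D$ steps *regular* if its noise never selects the same coordinate twice. This fails with probability at most $D^2/(N-1)$. On a regular path $w_t\in\Lambda_t$, so the drift at step $t$ is $(\delta-\ell(a_t,a_t^*))_+$. Playing the secret sequence then gives $y_D=\delta$. Hence $V^*\ge\delta/8$ whenever $N-1\ge2D^2$.

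When $g$ is replaced by zero, a tree planner observes only zeros. Its choices are then independent of the secret and of the noise. Consider any node at which it evaluates the leaf function. If the path to that node is regular, $g>0$ requires $\ell(a_t,a_t^*)<\delta$ at more than $3D/4$ steps. Given the planner's actions, these events are independent and each has probability at most $1/K$.

The relative entropy of Bernoulli$(3/4)$ with respect to Bernoulli$(1/K)$ is at least $c_3\log K$ for all $K\ge2$. By the Chernoff bound, the node therefore lies in $\{g>0\}$ with probability at most

$$
K^{-c_3D}+\frac{D^2}{N-1}.
$$

Choose $N\ge2D^2+1$ so large that this is at most $p=2K^{-c_3D}$. By Lemma 5 with $\eta=1/8$, a budget $n\le1/(32p)$ gives a worst-case error of at least $\delta/32>\varepsilon$. An error of at most $\varepsilon$ thus requires $n>K^{c_3D}/64$, which proves Part B. ∎
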